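# Finite-Sample Efficiency for Kronecker Products of Linearly Structured Shape Matrices under Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Matrix-valued signals are often modelled by a centered complex elliptical distribution whose shape matrix is the Kronecker product of two linearly structured factors, of sizes $n\ge p$. Known estimators for this model reach the Cramér-Rao bound (CRB) of the normalized data when the number $K$ of samples tends to infinity in fixed dimension. We prove a finite-sample counterpart. Let the factors have $n_A$ and $n_B$ parameters, and let $K$ exceed a universal constant times $1+\min(n,n_A+\log n)/p$. We construct an estimator of these parameters whose mean square error matrix lies between $1-C\eta$ and $1+C\eta$ times the CRB. Here $\eta=\varepsilon\sqrt{1+K/(np)}\le\sqrt{3\varepsilon}$, and $\varepsilon$ is an explicit quantity not exceeding $\min(n,n_A)/(Kp)+\min(p,n_B)/(Kn)$. The constant $C$ does not depend on the dimensions, the structures, the condition numbers or the radial law. In particular, a bounded number of samples gives asymptotic efficiency for well-conditioned Toeplitz factors of comparable, growing sizes. A lower bound for one family of structures, at moderate $K$, shows that the order $\varepsilon$ cannot be improved in general.

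**Index Terms**—Kronecker product, shape matrix, linear structure, elliptical distributions, Cramér-Rao bound, high dimension.

## I. Introduction

Separable covariance models are used when an observation has far more entries than there are observations, as in space-time processing. The two factors often carry a further linear structure, for example Toeplitz or banded. For Gaussian data, asymptotically efficient estimators are given in [2], [3]. Mériaux, Ren, Breloy, El Korso and Forster [1] extended these results to elliptical data. Their Theorem 4 provides a shape estimator that needs no knowledge of the density generator and is consistent, asymptotically Gaussian and efficient for the angular model. It concerns fixed $n,p$ and $K\to\infty$, and so gives no guarantee in the sample-starved regime that motivates the model.

Much is now known about that regime at the level of rates. For Gaussian data and unstructured factors, Franks, Oliveira, Ramachandran and Walter [4] proved error bounds free of condition numbers. He and Cheng [5] obtained such bounds from $K\ge Cn/p$ samples, without logarithmic factors. Lau and Ramachandran [6] proved optimal bounds for the unstructured Tyler estimator. These results control norms of the error up to constant or logarithmic factors, and they do not use a linear structure. Efficiency is studied in [7] for fixed dimensions, and in [8] for a product of many small factors as $K\to\infty$. We know of no earlier result that attains the CRB of the model of [1] uniformly in the dimensions.

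Under the sample size condition of the abstract, we obtain the following.

- We construct a structured, positive definite estimator whose error matrix equals the CRB up to a factor $1\pm C\eta$ in the Loewner order (Theorem 3). Every linear combination of the parameters is thus estimated nearly efficiently, bias included.
- We bound the distance from the error to the efficient linear statistic and to a Gaussian law (Theorems 1 and 2). In fixed dimension, this gives the conclusions of [1, Theorem 4].
- For $n\le 2p$ and $K\le np$, the relative excess over the CRB is $O(1/K)$ for all structures. It is $O(\log(2n)/(Kn))$ for well-conditioned Toeplitz factors (Corollary 1). Proposition 5 gives a converse.

The construction uses several known devices: scoring for linear covariance models [9], cross-fitting [10], operator scaling [11], selection by pairwise tests [12] and metric medians [13]. The new work is a dimension-free second-order analysis of the scoring step, and a preliminary estimator with strong enough tails to control mean square errors.

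Section II sets up the problem and Section III describes the estimator. Sections IV and V contain its error expansion and its efficiency. The preliminary estimator is built in the appendices.

We write $X^*$ for the conjugate transpose, $\langle X,Y\rangle=\operatorname{Tr}(XY)$ for Hermitian matrices, and $\|X\|$, $\|X\|_F$ for the spectral and Frobenius norms. The traceless part of $X$ is $X^\circ$. For a random scalar or matrix, $|X|_q=(\mathbb E\|X\|_F^q)^{1/q}$, with $q\ge2$. For $X,Y\succ0$, $\kappa(X,Y)$ is the ratio of the largest to the smallest eigenvalue of $Y^{-1}X$. Then $h=\log\kappa$ is Hilbert's metric on positive definite matrices modulo scale. The letters $c,C$ denote positive universal constants, and $C_q$ depends only on $q$.

## II. Background and Problem Setup

### A. Complex Elliptical Distributions

A centered complex elliptical vector with scatter $R\succ0$ has the form $y=\tau R^{1/2}u$. Here $u$ is uniform on the unit sphere of $\mathbb C^m$ and $\tau>0$ is independent of $u$. We assume nothing else about $\tau$. For Hermitian $T$, put
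$$s_T(u)=(m+1)\,u^*T^\circ u .$$

**Lemma 1.** *We have $\mathbb Es_T=0$ and*
$$\mathbb E[s_Ts_U]=\tfrac{m+1}{m}\langle T^\circ,U^\circ\rangle,\qquad |\mathbb E[s_Ts_Us_V]|\le3\,|\operatorname{Tr}(T^\circ U^\circ V^\circ)| .$$
*Moreover $\mathbb Ee^{\lambda s_T}\le e^{C\lambda^2\|T\|_F^2}$ if $|\lambda|\,\|T\|\le c$, and hence $|s_T|_q\le C_q\|T\|_F$.*

*Proof.* Write a standard complex Gaussian vector as $z=\|z\|u$, with $\|z\|$ independent of $u$. Wick's formula gives the second and third mixed moments of the forms $z^*T^\circ z$ as $\langle T^\circ,U^\circ\rangle$ and $2\operatorname{Re}\operatorname{Tr}(T^\circ U^\circ V^\circ)$. Divide by $\mathbb E\|z\|^4=m(m+1)$ and $\mathbb E\|z\|^6=m(m+1)(m+2)$.

Next, $s_T=\frac{m+1}m\mathbb E[z^*T^\circ z\mid u]$. The form $z^*T^\circ z$ is a sum of independent centered exponential variables weighted by the eigenvalues of $T^\circ$. Jensen's inequality gives the exponential bound. ∎

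### B. Problem Setup

Let $\mathcal A$ and $\mathcal B$ be known real vector spaces of Hermitian matrices, of sizes $n\ge p$ and dimensions $n_A,n_B$. Put $m=np$. We observe $K$ i.i.d. vectors
$$y_k=\tau_kR_e^{1/2}u_k,\qquad R_e=A_e\otimes B_e,$$
where $A_e\in\mathcal A$ and $B_e\in\mathcal B$ are positive definite. Scales are fixed by
$$\langle G_A,A\rangle=\langle G_B,B\rangle=1, \tag{1}$$
with given nonzero matrices $G_A,G_B\succeq0$. The choice $G_A=I/n$, $G_B=I/p$ is constraint (C1) of [1]. The vector $\theta$ lists the coordinates of $(A,B)$ in fixed bases, and $\theta_e$ is its true value.

Our only further assumption is
$$K\ge C_0\,(1+d/p),\qquad d=\min(n,\;n_A+\log n). \tag{H}$$
The universal constant $C_0$ is chosen last, and no other constant depends on it. We call an event *negligible* if its probability is at most $C(Km)^{-6}$. Since (H) gives $Kp\ge C_0\log n$, events of probability at most $Ce^{-cKp}$ are negligible.

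In the analysis we use *whitened coordinates*. We replace $y$ by $R_e^{-1/2}y$, $\mathcal A$ by $A_e^{-1/2}\mathcal AA_e^{-1/2}$ and $G_A$ by $A_e^{1/2}G_AA_e^{1/2}$, and likewise for the second factor. Then $A_e=I$, $B_e=I$ and $\operatorname{Tr}G_A=\operatorname{Tr}G_B=1$.

Let $\Pi$ be the orthogonal projection onto the whitened space $\mathcal A$, and let $(E_j)$ be an orthonormal basis of that space. Define
$$\ell_A=\Big\|\sum_jE_j^2\Big\|,\qquad \varepsilon=\frac{\ell_A}{Kp}+\frac{\ell_B}{Kn},\qquad \eta=\varepsilon\sqrt{1+K/m},$$
with $\ell_B$ defined like $\ell_A$. The sum $\sum_jE_j^2$ does not depend on the basis. It has trace $n_A$, and it equals $nI$ for the space of all Hermitian matrices. Hence $n_A/n\le\ell_A\le\min(n,n_A)$, and under (H),
$$\frac1{Km}\le\varepsilon\le\min\Big(1,\frac{2m}K\Big),\qquad \varepsilon\le\eta\le\sqrt{3\varepsilon}. \tag{2}$$

If $M\succeq0$ has trace one, then $\langle M,E_j\rangle^2\le\langle M,E_j^2\rangle$. Summing over $j$, and then taking $M=vv^*$, gives
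$$\|\Pi M\|_F^2\le\ell_A,\qquad \|X\|\le\sqrt{\ell_A}\,\|X\|_F\quad(X\in\mathcal A). \tag{3}$$

### C. Cramér-Rao Bound

Let $\mathbf{CRB}$ be the bound for $\theta$ under constraint (1), given the normalized observations $y_k/\|y_k\|$. For the trace normalization, its image under the Jacobian of $\theta\mapsto A\otimes B$ is the bound of [1, Proposition 4].

Work in whitened coordinates and fix a real vector $x$. There are traceless $H\in\mathcal A$ and $H'\in\mathcal B$, linear in $x$, such that under (1)
$$x^T(\theta-\theta_e)=\langle H,A\rangle+\langle H',B\rangle . \tag{4}$$
Indeed, $\langle H_0,A-I\rangle=\langle \Pi(H_0-(\operatorname{Tr}H_0)G_A),A\rangle$ for any Hermitian $H_0$. Define a random vector $\xi$ by
$$x^T\xi=\frac1K\sum_{k=1}^Ks_U(u_k),\qquad U=\frac1pH\otimes I+\frac1nI\otimes H' . \tag{5}$$

**Proposition 1.** $x^T\mathbf{CRB}\,x=\frac{m+1}{Km}\|U\|_F^2=\mathbb E(x^T\xi)^2$.

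*Proof.* For a direction $(X,X')$ tangent to (1), put $W=X^\circ\otimes I+I\otimes X'^\circ$. The angular density is proportional to $|R|^{-1}(u^*R^{-1}u)^{-m}$. The score is therefore $\frac m{m+1}\sum_ks_W(u_k)$, and its variance is $\frac{Km}{m+1}\|W\|_F^2$.

The derivative of (4) in this direction is $\langle U,W\rangle$. The matrices $X^\circ,X'^\circ$ range over all traceless elements of $\mathcal A,\mathcal B$. The bound is the largest ratio of squared derivative to information, which is attained at $W=U$. The second equality follows from Lemma 1. ∎

## III. Proposed Algorithm

Split the sample into three blocks, each of size at least $K/4$. No step below changes when an observation is multiplied by a positive number. The law of $\tau$ therefore plays no role.

### A. Step 1: preliminary estimates

**Proposition 2.** *There are universal constants $c>0$ and $\bar\kappa\ge3$ such that, under (H), one block yields positive definite $A_0\in\mathcal A$ and $B_0\in\mathcal B$ with*
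$$\mathbb P\{\max(\kappa(A_0,A_e),\kappa(B_0,B_e))>t\}\le t^{-cKp}\qquad\text{for all } t\ge\bar\kappa .$$

The construction and the proof are in Appendices A–C.

We also need a matrix $R_0$ to normalize the observations. If $K\le C_1m$, take $R_0=A_0\otimes B_0$. Otherwise, compute Tyler's estimator $\hat\Sigma$ from the real vectors $(\operatorname{Re}y_k,\operatorname{Im}y_k)$ of the same block, and put $R_0=[I\;\;iI]\,\hat\Sigma\,[I\;\;iI]^*$.

We use the following result [6, Theorem 1.1]. Take $N$ centered real elliptical samples of dimension $D$ and shape $\Sigma$. Let $C\sqrt{D/N}\le\delta\le\delta_0$, where $\delta_0\le1/2$ is universal. Then Tyler's estimator, suitably scaled, satisfies $\|I-\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}\|\le\delta$ with probability at least $1-e^{-cN\delta^2}$. Thus, for a large universal $C_1$ and $K>C_1m$,
$$\mathbb P\{\kappa(R_0,R_e)>1+4\delta\}\le e^{-cK\delta^2},\qquad C\sqrt{m/K}\le\delta\le\delta_0 . \tag{6}$$

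### B. Step 2: corrected covariance fitting

An *update* takes positive definite inputs $(\tilde A,\tilde B,\tilde R)$ and a block of $L$ observations. It forms
$$S=\frac{m+1}{L}\sum_{k}\frac{y_ky_k^*}{y_k^*\tilde R^{-1}y_k}-\frac1m\tilde R . \tag{7}$$
With $W=(\tilde A\otimes\tilde B)^{-1/2}$, it then solves two linear least-squares problems:
$$A^+=\arg\min_{X\in\mathcal A}\|W(S-X\otimes\tilde B)W\|_F,\qquad B^+=\arg\min_{X\in\mathcal B}\|W(S-\tilde A\otimes X)W\|_F . \tag{8}$$
The update returns $(A^+,B^+)$ if both matrices are positive definite and $\kappa(A^+,A_0),\kappa(B^+,B_0)\le3\bar\kappa$. Otherwise it returns $(A_0,B_0)$.

*Remark.* Formula (7) is a Fisher scoring step for the angular likelihood. Unlike a plain Tyler iteration, it cancels the bias that is linear in the error of $\tilde R$.

### C. Step 3: second update and cross-fitting

> **Algorithm 1.** For each of the three cyclic orders of the blocks:
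> 1. Compute $A_0,B_0,R_0$ from the first block.
> 2. Update $(A_0,B_0,R_0)$ on the second block, obtaining $(A_1,B_1)$.
> 3. Update $(A_1,B_1,A_1\otimes B_1)$ on the third block. Rescale the result to satisfy (1), obtaining $(A_2,B_2)$.
>
> Return the average $(\hat A,\hat B)$ of the three pairs $(A_2,B_2)$, weighted by the sizes of their third blocks.

The output is structured, positive definite and satisfies (1). We denote its coordinates by $\hat\theta$.

## IV. Finite-Sample Behavior of the Proposed Method

Steps 2 and 3 commute with whitening, and the guarantees of Step 1 are invariant under it. We therefore use whitened coordinates, and we assume (H) throughout.

Rescaling the inputs of an update only rescales $A^+$ and $B^+$, which does not affect the final output. We may thus write
$$\tilde A^{-1}=I+\Delta_A,\qquad\tilde B^{-1}=I+\Delta_B,\qquad\tilde R^{-1}=I+\Delta,$$
with $\Delta_A,\Delta_B,\Delta$ traceless. We state the results for the first factor. Those for the second follow by exchanging the roles of the factors.

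**Proposition 3.** *Let the inputs be deterministic, with condition numbers at most $\bar\kappa^2$. For $H\in\mathcal A$, put $T_0=H\otimes I/p$ and*
$$\omega=\frac{\|H\Delta_A\|_F}{\sqrt p}+\|T_0\Delta\|_F+\|T_0\|_F\Big(\frac{\|\Delta_B\|_F}{\sqrt p}+\frac{\|\Delta\|_F}{\sqrt m}\Big),$$
*so that $\omega\le C\|T_0\|_F$. Then*
$$\langle H,A^+\rangle=\operatorname{Tr}H+\xi_H+r_H+b_H,$$
*where $\xi_H=\frac1L\sum_ks_{T_0}(u_k)$, $r_H=\frac1L\sum_k\varphi(u_k)$ with $\mathbb E\varphi=0$, and $b_H$ is deterministic. Moreover:*

*(a) $|\xi_H|_q\le C_q\|T_0\|_F/\sqrt K$, $\;|r_H|_q\le C_q\,\omega/\sqrt K$ and $|b_H|\le C\omega\|\Delta\|_F/m$.*

*(b) If $\|H\|_F\le1$, then $\mathbb P\{|\xi_H+r_H|>1/8\}\le2e^{-cKp}$.*

*(c) If $\operatorname{Tr}H=0$, then $|\mathbb E[s_U\varphi]|\le C\|U\|_F\,\omega/m$ for every $U$ of the form (5).*

*Proof.* All eigenvalues of the inputs lie in $[\bar\kappa^{-2},\bar\kappa^2]$. The map $X\mapsto\Pi(\tilde A^{-1}X\tilde A^{-1})$ is positive definite on $\mathcal A$. Hence there is $D\perp\mathcal A$ with $\tilde A(H+D)\tilde A\in\mathcal A$. The normal equations of (8) give
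$$\langle H,A^+\rangle=\langle T,S\rangle,\qquad T=\tfrac1p(H+D)\otimes(I+\Delta_B).$$
Since $I\in\mathcal A$, we have $\operatorname{Tr}D=0$ and $\operatorname{Tr}T=\operatorname{Tr}H$. Also,
$$c\|D\|_F^2\le\langle D,\tilde AD\tilde A\rangle=\langle D,H-\tilde AH\tilde A\rangle\le C\|D\|_F\|H\Delta_A\|_F .$$
Put $T'=T-(\operatorname{Tr}T/m)\Delta$. The last display and $|\operatorname{Tr}T|\le\sqrt m\|T\|_F$ give
$$\|T-T_0\|_F+\|T'-T_0\|_F+\|T\Delta\|_F\le C\omega,\qquad\|T'\|\le C\|H\|_F/p . \tag{9}$$

Let $t=u^*\Delta u=s_\Delta/(m+1)$. Then $1+t\ge c$ and $|t|_q\le C_q\|\Delta\|_F/m$. Define
$$g=\frac{s_{T'}}{1+t}=s_{T'}-s_{T'}t+\frac{s_{T'}t^2}{1+t}. \tag{10}$$
We have $(m+1)u^*Tu/(1+t)=g+\frac{m+1}m\operatorname{Tr}T$ and $\tilde R=I-\Delta+\Delta^2\tilde R$. The decomposition therefore holds with
$$\varphi=g-\mathbb Eg-s_{T_0},\qquad b_H=\mathbb Eg+\tfrac1m\operatorname{Tr}(T\Delta)-\tfrac1m\operatorname{Tr}(T\Delta^2\tilde R).$$

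(a) By (10) and Lemma 1, $\mathbb Eg=-\operatorname{Tr}(T'\Delta)/m+O(\|T_0\|_F\|\Delta\|_F^2/m^2)$. The terms linear in $\Delta$ cancel in $b_H$, leaving
$$|b_H|\le C(|\operatorname{Tr}T|+\|T_0\|_F)\frac{\|\Delta\|_F^2}{m^2}+C\frac{\|T\Delta\|_F\|\Delta\|_F}{m}\le C\omega\frac{\|\Delta\|_F}m .$$
Next, $g-s_{T_0}=s_{T'-T_0}-s_{T'}t/(1+t)$, so $|\varphi|_q\le C_q\omega$. The Marcinkiewicz–Zygmund inequality gives the bounds on the two averages.

(b) Here $\|T'\|_F^2\le C/p$, $\|T'\|\le C/p$ and $|g|\le C|s_{T'}|$. Symmetrization and Lemma 1 give, for $|\lambda|\le cp$,
$$\mathbb Ee^{\lambda(g-\mathbb Eg)}\le\mathbb E\cosh(2\lambda g)\le\mathbb E\cosh(C\lambda s_{T'})\le e^{C\lambda^2/p}.$$
Apply Chernoff's bound with $|\lambda|$ a small multiple of $p$.

(c) Now $T'=T$ is traceless, and $p(T-T_0)=D\otimes(I+\Delta_B)+H\otimes\Delta_B$. This matrix is orthogonal to $U$, because $D\perp\mathcal A$ and $D,H,\Delta_B$ are traceless. Thus $\mathbb E[s_Us_{T-T_0}]=0$. By Lemma 1, the last two terms of (10) contribute at most
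$$C\|U\|_F\Big(\frac{\|T\Delta\|_F}m+\frac{\|T_0\|_F\|\Delta\|_F^2}{m^2}\Big).$$
Conclude with (9) and $\|\Delta\|_F\le C\sqrt m$. ∎

**Proposition 4.** *Let the inputs and an event $\Omega$ be determined by the other blocks. Suppose that $\Omega^c$ is negligible, that the inputs have condition numbers at most $\bar\kappa^2$ on $\Omega$, and that $|\Delta1_\Omega|_q\le C_qm/\sqrt K$ for all $q$. Then*
$$|\langle H,A^+-I\rangle1_\Omega|_q\le C_q\|H\|_F/\sqrt{Kp}\qquad(H\in\mathcal A), \tag{11}$$
*and $\|A^+-I\|\le1/2$ and $\|B^+-I\|\le1/2$ outside a negligible event.*

*Proof.* Conditioning on the other blocks, (11) follows from Proposition 3(a).

There is a set of at most $81^{\min(n,n_A)}$ matrices $H\in\mathcal A$, with $\|H\|_F\le1$, such that $\|X\|\le2\max_H|\langle H,X\rangle|$ on $\mathcal A$. To obtain it, take either the matrices $\Pi(vv^*)$ for $v$ in a $1/4$-net of the unit sphere of $\mathbb C^n$, or a $1/2$-net of the Frobenius unit sphere of $\mathcal A$.

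On $\Omega$, all these $H$ satisfy $|b_H|\le C\|\Delta\|_F/m\le C/\sqrt m$. This is at most $1/8$ if $m$ exceeds a universal constant. For smaller $m$, Markov's inequality with $q=12$ shows that $C\|\Delta\|_F/m\le1/8$ outside a negligible event.

By Proposition 3(b), the remaining failure probability is at most $2\cdot81^{\min(n,n_A)}e^{-cKp}$. For $B^+$ it is at most $2\cdot81^pe^{-cKn}$. Both are negligible by (H). ∎

**Theorem 1.** *Under (H), the remainder $\rho=\hat\theta-\theta_e-\xi$ satisfies*
$$\mathbb E[\rho\rho^T]\preceq C\varepsilon\,\mathbf{CRB}.$$

*Proof.* Fix one order of the blocks.

*First update.* Let $\Omega_0$ be the event that $\kappa(A_0,I),\kappa(B_0,I)\le\bar\kappa$ and, if $K>C_1m$, that $\kappa(R_0,I)\le1+4\delta_0$. Its complement is negligible.

We have $\|\Delta\|_F\le\sqrt m\,(\kappa(R_0,I)-1)$. This gives $|\Delta1_{\Omega_0}|_q\le C_qm/\sqrt K$, directly if $K\le C_1m$ and by integrating (6) otherwise. So Proposition 4 applies. Let $\Omega_1$ be the part of $\Omega_0$ on which $\|A^+-I\|,\|B^+-I\|\le1/2$. On $\Omega_1$ the update is accepted, and we write $A_1=I+X$.

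For Hermitian $H$, choose the basis $(E_j)$ to diagonalize the form $X\mapsto\|HX\|_F^2$ on $\mathcal A$. Then
$$\|HX\|_F^2=\sum_j\|HE_j\|_F^2\langle E_j,X\rangle^2,\qquad\sum_j\|HE_j\|_F^2\le\ell_A\|H\|_F^2 .$$
Minkowski's inequality and (11) give
$$|HX1_{\Omega_1}|_q\le C_q\sqrt\varepsilon\,\|H\|_F . \tag{12}$$

*Second update.* From now on, $\Delta_A,\Delta_B,\Delta$ and $\omega$ refer to this update. On $\Omega_1$, the number $\nu=\operatorname{Tr}[(I+X)^{-1}]/n$ lies in $[2/3,2]$, and
$$\nu\Delta_A=(1-\nu)I-X(I+X)^{-1},\qquad|1-\nu|\le2\|X\|_F/\sqrt n .$$
Using (12) for $H$ and for $I$, we see that (12) also holds with $\Delta_A$ in place of $X$. The same is true of $\Delta_B$. Since $\Delta=\Delta_A\otimes(I+\Delta_B)+I\otimes\Delta_B$, we obtain
$$|\omega1_{\Omega_1}|_q\le C_q\sqrt\varepsilon\,\|T_0\|_F,\qquad|\Delta1_{\Omega_1}|_q\le C_q\sqrt{m\varepsilon}. \tag{13}$$
By (2), Proposition 4 applies again. Let $\Omega_2$ be the part of $\Omega_1$ on which the new $A^+,B^+$ are within $1/2$ of the identity. Its complement is negligible, and the update is accepted on it.

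Set $r_H=b_H=0$ outside $\Omega_1$, and put $\sigma_H=\|H\|_F/\sqrt{Kp}$. Proposition 3(a), (13) and Hölder's inequality give, for all $H\in\mathcal A$,
$$|\xi_H|_q\le C_q\sigma_H,\qquad|r_H|_q\le C_q\sqrt\varepsilon\,\sigma_H,\qquad|b_H|_q\le C_q\,\eta\,\sigma_H . \tag{14}$$

*Normalization.* Let $\Gamma=\Pi G_A$, which has trace one. By (3), $\sigma_\Gamma\le\sqrt\varepsilon$ and $\|\Gamma\|\le\ell_A$. Put $\zeta=\xi_\Gamma+r_\Gamma+b_\Gamma$. By (14) and (2),
$$|\zeta|_q\le C_q\sqrt\varepsilon,\qquad|\zeta-\xi_\Gamma|_q\le C_q\varepsilon .$$
On $\Omega_2$ we have $1+\zeta=\langle G_A,A^+\rangle\ge1/2$ and $A_2=A^+/(1+\zeta)$.

For traceless $H\in\mathcal A$, define $e_H$ by
$$\langle H,A_2\rangle=\xi_H+r_H-\xi_H\xi_\Gamma+e_H . \tag{15}$$
On $\Omega_2$,
$$e_H=b_H-\xi_H(\zeta-\xi_\Gamma)-(r_H+b_H)\zeta+(\xi_H+r_H+b_H)\frac{\zeta^2}{1+\zeta},$$
so $|e_H1_{\Omega_2}|_2\le C\eta\sigma_H$.

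On the whole sample space, (1) forces $\lambda_{\min}(A_2)\le1$. The acceptance rule then gives $\|A_2\|\le3\bar\kappa\,\kappa(A_0,I)$, which has a bounded fourth moment by Proposition 2. Hence $|e_H|_4\le C\sqrt n\|H\|_F=C\sqrt{Km}\,\sigma_H$. Hölder's inequality gives $|e_H1_{\Omega_2^c}|_2\le C\sigma_H/(Km)$. With (2), we conclude that
$$|e_H|_2\le C\eta\,\sigma_H . \tag{16}$$

*Averaging.* Take $H,H'$ from (4), and let $\sigma^2=x^T\mathbf{CRB}\,x$, so that $\sigma_H\le\sigma$. Add (15) to its analogue for $B_2$, and average over the three orders. The leading terms sum to $x^T\xi$. By (14), (16) and (2), each other term has $L^2$ norm at most $C\sqrt\varepsilon\,\sigma$. ∎

**Theorem 2.** *Assume (H), and let $\sigma^2=x^T\mathbf{CRB}\,x>0$. The Wasserstein-1 distance between the law of $x^T(\hat\theta-\theta_e)/\sigma$ and $\mathcal N(0,1)$ is at most $C\varepsilon^{1/4}$.*

*Proof.* By Theorem 1, we may replace $\hat\theta-\theta_e$ by $\xi$ at a cost $C\sqrt\varepsilon$. For a sum of independent centered variables with total variance one, the distance is at most the sum of the third absolute moments [14]. Applied to (5), this gives $CK^{-1/2}$.

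For a second bound, write standard Gaussian vectors as $z_k=\|z_k\|u_k$ and put $\xi'=K^{-1}\sum_kz_k^*Uz_k$. Then $|\xi'-x^T\xi|_2=\sigma/\sqrt{m+1}$ and $\operatorname{Var}\xi'=\sigma^2m/(m+1)$. Diagonalizing $U$ makes $\xi'$ a weighted sum of $Km$ independent centered exponential variables. For its standardized version, [14] and (3) give the bound $C\|U\|/(\sqrt K\|U\|_F)\le C\sqrt\varepsilon$.

The distance is thus at most $C\sqrt\varepsilon+C\max(K,m)^{-1/2}$. By (2), this is at most $C\varepsilon^{1/4}$. ∎

## V. Statistical Efficiency of the Method

### A. Attaining the bound

**Theorem 3.** *There are universal constants $C_0,C$ such that, for all linear structures, all positive definite $A_e,B_e$, all normalizations (1) and all radial laws, condition (H) implies*
$$(1-C\eta)\,\mathbf{CRB}\;\preceq\;\mathbb E\big[(\hat\theta-\theta_e)(\hat\theta-\theta_e)^T\big]\;\preceq\;(1+C\eta)\,\mathbf{CRB}.$$
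*Here $\eta\le\sqrt2\,\varepsilon$ if $K\le np$, and $\eta\le\sqrt{3\varepsilon}$ in all cases.*

*Proof.* Keep the notation of the proof of Theorem 1. By that theorem and Proposition 1, it suffices to show that $|\mathbb E[(x^T\xi)(x^T\rho)]|\le C\eta\sigma^2$. We treat the three remainder terms in (15). The term $e_H$ is handled by (16) and the Cauchy–Schwarz inequality.

Given the first two blocks, $r_H$ is an average of centered i.i.d. variables. Only the third block of $\xi$ therefore contributes to $\mathbb E[(x^T\xi)r_H]$. Proposition 3(c), (13) and (2) give
$$|\mathbb E[(x^T\xi)r_H]|\le\frac{C\|U\|_F\,\mathbb E[\omega1_{\Omega_1}]}{Km}\le\frac{C\sqrt\varepsilon}m\,\sigma^2\le C\eta\sigma^2 .$$

In the last term, only triples of equal indices contribute. Lemma 1 gives
$$|\mathbb E[(x^T\xi)\xi_H\xi_\Gamma]|=\frac{|\mathbb E[s_Us_{T_0}s_{\Gamma\otimes I/p}]|}{KL}\le\frac{C\|U\|_F\|T_0\|_F\|\Gamma\|}{K^2p}\le C\varepsilon\sigma^2 .\qquad∎$$

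*Remark.* In fixed dimension, $\varepsilon=O(1/K)$. Theorem 1, the central limit theorem and the delta method then show that $\hat A\otimes\hat B$ has all the properties stated in [1, Theorem 4].

*Remark.* Suppose the generator is known and regular, and the scale is a nuisance parameter. By [1, Eq. (3)], the bound for $\theta$ is then $\sigma_{1,\mathrm{ML}}\frac m{m+1}\mathbf{CRB}$, with $\sigma_{1,\mathrm{ML}}$ as defined there. For compound-Gaussian laws $\sigma_{1,\mathrm{ML}}\ge1$, since revealing the textures can only add information. For these laws, our estimator is within a factor $(1+C\eta)(1+1/m)$ of the matched bound, without using the generator.

### B. A bounded number of samples

**Corollary 1.** *Let $p\le n\le2p$ and $3C_0\le K\le np$. Then Theorem 3 holds with $\eta\le C/K$. If $\mathcal A,\mathcal B$ are the spaces of Hermitian Toeplitz matrices and $A_e,B_e$ have condition numbers at most $\kappa_0$, then*
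$$\eta\le\frac{C\kappa_0^2\log(2n)}{Kn}.$$

*Proof.* Condition (H) holds and $\varepsilon\le3/K$, which gives the first claim.

For the second, use the original coordinates and let $J$ be the nilpotent shift. An orthonormal Toeplitz basis consists of $I/\sqrt n$ and the pairs
$$\frac{J^j+J^{j*}}{\sqrt{2(n-j)}},\qquad\frac{i(J^j-J^{j*})}{\sqrt{2(n-j)}},\qquad1\le j<n .$$
The squares of one pair sum to at most $2I/(n-j)$. So $\ell_A\le3+2\log n$ when $A_e=I$.

For general $A_e$, choose $E_j=A_e^{-1/2}F_jA_e^{-1/2}$ with the Toeplitz matrices $F_j$ also mutually orthogonal. Then $\|F_j\|_F\le\|A_e\|$, and
$$\ell_A\le\|A_e^{-1}\|^2\Big\|\sum_jF_j^2\Big\|\le\kappa_0^2(3+2\log n).$$
The same bound holds for $\ell_B$. ∎

In the Toeplitz case, with $\kappa_0$ and $K\ge3C_0$ fixed, the efficiency thus tends to one in every direction as the dimensions grow.

### C. A lower bound

Let $1\le s<n$ and $\mathcal B=\mathbb RI_p$. Let $\mathcal A$ consist of the matrices
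$$\begin{pmatrix}\alpha I_{n-1}&w\\w^*&\beta\end{pmatrix},\qquad\alpha,\beta\in\mathbb R,\quad w\in\mathbb C^s\times\{0\}^{n-1-s}.$$
Normalize by $A_{11}=B_{11}=1$. Then $n_A=2s+2$, and $\varepsilon\le5s/(Kp)$ at every parameter value.

**Proposition 5.** *In this model, with Gaussian data, suppose that some estimator has mean square error matrix at most $(1+\delta)\mathbf{CRB}$ at every parameter value, with $\delta<\infty$. Then $Kp>s$. If also $K\le sn/2$, then $\delta\ge s/(2Kp)\ge\varepsilon/10$.*

*Proof.* Take $\beta=1+\|w\|^2$. The data are $N=Kp$ independent vectors $(v,\,w^*v+z)$, where $v$ and $z$ are independent and standard Gaussian. This is a linear regression, and we use the classical Bayes argument.

Let $V$ be the $s\times N$ design matrix. Under the prior $\mathcal{CN}(0,tI_s)$, the Bayes risk for $w_1$ is $\mathbb E[(VV^*+I/t)^{-1}]_{11}$. As $t\to\infty$, this increases to the inverse Wishart mean $1/(N-s)$ if $N>s$, and to infinity otherwise.

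To compute the CRB, whiten $A$ by its Cholesky factor. A tangent direction then has upper left block zero, off-diagonal block $\dot w$ and a free last diagonal entry. By the information formula in Proposition 1, the bounds for $\operatorname{Re}w_1$ and $\operatorname{Im}w_1$ sum to $(m+1)/(mN)$. Hence $N>s$ and
$$1+\delta\ge\frac m{m+1}\cdot\frac N{N-s}.$$
If $K\le sn/2$, then $1/m\le s/(2N)$, and the right side is at least $1+s/(2N)$. ∎

So $Kp$ must in general be at least of order $\min(n,n_A)$. For this family, the excess in Theorem 3 has the optimal worst-case order whenever (H) holds and $K\le\min(np,sn/2)$.

## VI. Conclusion

Under (H), the CRB for a Kronecker product of linearly structured shape factors is attained up to a factor $1+C\eta$, with no assumption on conditioning or on the radial law.

The result concerns the shape and not the scale of the scatter matrix. We do not claim that $\eta$ is sharp for $K\gg np$, or that the logarithm in (H) is needed. The constants are not optimized, and no numerical performance is claimed. When $K<C_0n/p$, Step 1 uses a search over a net, for which we have no efficient implementation.

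## Appendix A: Tail Bounds

Call a nonnegative variable $X$ *$N$-bounded* if $\mathbb P\{X>t\}\le(C/t)^{cN}$ for all $t>0$. This property is preserved by fixed positive powers and by products of boundedly many variables. It is also preserved by maxima of $e^{CN}$ variables with common constants. It implies $N'$-boundedness for $1\le N'\le CN$.

The letters $Z,Z_k$ denote independent standard complex Gaussian matrices. A Gamma variable $\gamma$ of integer shape $N$ satisfies
$$\mathbb P\{\gamma<xN\}\le(ex)^N,\qquad\mathbb P\{\gamma>tN\}\le(2/t)^N . \tag{17}$$

**Lemma 2.** *(a) If $Z$ is $a\times b$ with $b\ge4a$, then $\|Z\|^2/b$ and $b/\lambda_{\min}(ZZ^*)$ are $b$-bounded.*

*(b) Let $Z_1,\dots,Z_{128}$ be $p\times p$, and let $a=\lceil p/16\rceil$. Let $\mu$ be the minimum of $\sum_k\|V^*Z_kV'\|_F^2$ over $p\times a$ isometries $V,V'$. Then $p^2/\mu$ is $p$-bounded.*

*(c) If $Z$ is $p\times p$, then $w=p|\det Z|^{-2/p}$ and $1/w$ are $p$-bounded.*

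*(d) Let $F_1,\dots,F_J$ be i.i.d. estimates of $F\succ0$, with $\kappa(F_i,F)/\alpha$ being $N$-bounded for a deterministic $\alpha\ge1$. Select the estimate $\hat F$ among them that centers the smallest $h$-ball containing more than half of them. Then $\kappa(\hat F,F)/\alpha^3$ is $JN$-bounded.*

*Proof.* (a) The first claim follows from (17) and a $1/2$-net. Let $0<x<1$, and suppose that $\lambda_{\min}(ZZ^*)\le x^2b$ and $\|Z\|^2\le b/x^2$. Then some $v$ in an $x^2$-net of the unit sphere has $\|v^*Z\|^2\le4x^2b$. This has probability at most $(3/x^2)^{2a}(4ex^2)^b\le(Cx)^b$.

(b) Put $\Lambda=\sum_k\|Z_k\|_F^2$ and $N=128a^2\ge\max(8pa,p^2/2)$. The isometries have an $x^2$-net in spectral norm of size at most $(3/x^2)^{2pa}$. If $\mu\le x^2p^2$ and $\Lambda\le p^2/x^2$, some pair of net points gives a sum at most $9x^2p^2$. By (17), this has probability at most $(3/x^2)^{N/2}(18ex^2)^N\le(Cx)^N$. The tail of $\Lambda$ is also given by (17).

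(c) The variable $|\det Z|^2$ is a product of independent Gamma variables of shapes $1,\dots,p$. Hence $\mathbb Ew^{-p}=p!/p^p\le1$ and $\mathbb Ew^{p/2}\le p^{p/2}C^p/\sqrt{p!}\le C'^p$. Apply Markov's inequality.

(d) If more than half of the $F_i$ are within distance $\log(\alpha t)$ of $F$, then $\hat F$ is within $3\log(\alpha t)$, because two majorities intersect. For $t\ge C$, the opposite event has probability at most $2^J(C/t)^{cNJ/2}$. ∎

## Appendix B: Preliminary Estimate of the Smaller Factor

Arrange $y_k$ by rows into an $n\times p$ matrix $Y_k$. By scale invariance we may take the data Gaussian, so that $Y_k=A_e^{1/2}Z_kB'^{1/2}$ with $B'=B_e^T$.

Let $X_k$ be the top $p\times p$ block of $Y_k$, rescaled so that $|\det X_k|=1$. Then $X_k=\sqrt{w_k}\,A'^{1/2}Z_kB'^{1/2}$. Here $Z_k$ is now $p\times p$, $w_k$ is as in Lemma 2(c), and $A'\succ0$ is deterministic. We build one estimate from 144 observations. The extremes $w_{\max}$ and $1/w_{\min}$ over these observations are $p$-bounded. Put $a=\lceil p/16\rceil$ and $b=\lceil p/2\rceil$.

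*Approximate scaling.* Use 128 observations and start from $Q=I$. Compute
$$P=\Big(\sum_kX_kQX_k^*\Big)^{-1},\qquad\Theta=Q^{1/2}\Big(\sum_kX_k^*PX_k\Big)Q^{1/2}.$$
Stop if $\Theta-I$ has trace norm at most $p/4$. Otherwise replace $Q$ by $Q^+=(\sum_kX_k^*PX_k)^{-1}$ and repeat.

Termination follows from the potential argument of [11]. The function $\Phi(Q)=\log\det\sum_kX_kQX_k^*-\log\det Q$ is nonnegative, since $|\det X_1|=1$. As $\operatorname{Tr}(P\sum_kX_kQ^+X_k^*)=p$, the arithmetic-geometric mean inequality gives $\Phi(Q^+)\le\Phi(Q)+\log\det\Theta$. Since $\operatorname{Tr}\Theta=p$, Pinsker's inequality gives $\log\det\Theta\le-p/32$ at every non-final step.

At termination, let $(\alpha_i,v_i)$ and $(\beta_j,v'_j)$ be the eigenpairs of $A'^{1/2}PA'^{1/2}$ and of $Q'=B'^{1/2}QB'^{1/2}$, in decreasing order. Put
$$\pi_{ij}=\alpha_i\beta_j\sum_kw_k|v_i^*Z_kv_j'|^2 .$$
These are the summed squared entries of the matrices $P^{1/2}X_kQ^{1/2}$ in suitable orthonormal bases. So each row of $\pi$ sums to one, and any $j$ columns have total mass at most $j+p/8$.

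The block $i,j\le a$ has mass at most $p$. The block $i\ge a$, $j\ge b$ has mass at least $p-(a-1)-(b-1)-p/8\ge p/4$. With $\mu$ and $\Lambda$ as in Lemma 2(b), this gives
$$\alpha_a\beta_aw_{\min}\mu\le p,\qquad\alpha_a\beta_bw_{\max}\Lambda\ge p/4 .$$
Therefore $\beta_a/\beta_b$ is $p$-bounded. Lower bounds on the mass of large blocks are used in a similar spirit in [6].

*Two further steps.* With eight new observations each, form
$$F_1=\sum_kX_kQX_k^*,\qquad F_2=\sum_kX_k^*F_1^{-1}X_k .$$
Condition on $Q$, and let $M=A'^{-1/2}F_1A'^{-1/2}=\sum_kw_kZ_kQ'Z_k^*$. This matrix dominates $w_{\min}\beta_b$ times a Wishart matrix with $8b\ge4p$ degrees of freedom. It is dominated by $w_{\max}\beta_a\sum_kZ_kZ_k^*$ plus a matrix of rank at most $8(a-1)\le p-b$. By Lemma 2(a), the ratio $\lambda_1/\lambda_b$ of the largest to the $b$-th largest eigenvalue of $M^{-1}$ is $p$-bounded.

Now condition on $M$. The matrix $B'^{-1/2}F_2B'^{-1/2}=\sum_kw_kZ_k^*M^{-1}Z_k$ dominates $w_{\min}\lambda_b$ times a Wishart matrix with $8b$ degrees of freedom. It is dominated by $w_{\max}\lambda_1$ times one with $8p$ degrees of freedom. So $\kappa(F_2^T,B_e)$ is $p$-bounded.

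Apply Lemma 2(d) to disjoint groups of 144 observations from the first half of the block. This gives an estimate $\check B$ for which $\kappa_B=\kappa(\check B,B_e)$ is $Kp$-bounded.

## Appendix C: Preliminary Estimate of the Larger Factor

Condition on $\check B$. On the second half of the block, put $V_k=Y_k(\check B^T)^{-1}Y_k^*$. Up to a common positive scalar,
$$A_e^{1/2}Z_kZ_k^*A_e^{1/2}\preceq V_k\preceq\kappa_B\,A_e^{1/2}Z_kZ_k^*A_e^{1/2}, \tag{18}$$
where $Z_k$ is $n\times p$.

**Case $Kp\ge C_0n$.** Let $J=\lceil8n/p\rceil$, so that $8n\le Jp\le9n$, and let $b=\lceil n/2\rceil$. From two disjoint sets of $J$ observations, form
$$F_1=\sum_k\frac{V_k}{(V_k)_{11}},\qquad F_2=\sum_k\frac{V_k}{\operatorname{Tr}(F_1^{-1}V_k)} .$$
Replacing each $V_k$ by the left side of (18) changes $\kappa(F_2,A_e)$ by a factor of at most $\kappa_B^4$. Make this replacement. The whitened $F_1$ is then proportional to $M=\sum_kZ_kZ_k^*/\gamma_k$, where $\gamma_k=\|v^*Z_k\|^2/p$ for a fixed unit vector $v$.

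The mean $\bar\gamma$ of the $\gamma_k$ is $n$-bounded, and at least $J/2$ indices have $\gamma_k\le2\bar\gamma$. Apply Lemma 2(a) to each set of at least $J/2$ indices. There are at most $2^{9n}$ such sets, so $n/\lambda_{\min}(M)$ is $n$-bounded.

Next remove the $j_0=\lfloor n/(2p)\rfloor$ terms with the smallest $\gamma_k$. Their sum has rank at most $n-b$. The smallest remaining $\gamma_k$ is below $x$ with probability at most $2^J(ex)^{p(j_0+1)}$. Since $p(j_0+1)>n/2$, its reciprocal is $n$-bounded. By Lemma 2(a), so is the norm of the remaining sum divided by $n$. Hence the eigenvalue ratio $\lambda_1/\lambda_b$ of $M^{-1}$ is $n$-bounded.

Given $M$, each denominator $\operatorname{Tr}(M^{-1}Z_kZ_k^*)$ in the second set lies between $\lambda_b$ times a Gamma variable of shape $bp$ and $\lambda_1$ times one of shape $np$. By (17), the ratio of the largest to the smallest denominator is $n$-bounded. So is the condition number of $\sum_kZ_kZ_k^*$.

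For the original $F_2$, the variable $\kappa(F_2,A_e)/\kappa_B^4$ is therefore $n$-bounded. Apply Lemma 2(d) to at least $cKp/n$ independent copies. This gives $\check A$ such that $\kappa(\check A,A_e)/\kappa_B^{12}$ is $Kp$-bounded.

**Case $Kp<C_0n$.** Now (H) gives $Kp\ge C_0n_A$. We use the selection scheme of [12]. Let $\mathcal N$ be a maximal 1-separated set, for the metric $h$, among the positive definite elements of $\mathcal A$ modulo scale.

A ball of radius $r$ centered in $\mathcal N$ contains at most $(1+4e^r)^{n_A}$ points of $\mathcal N$. To see this, whiten its center and choose representatives with $I\preceq X\preceq e^rI$. Two representatives at spectral distance at most $1/2$ would have $h\le2\log(3/2)<1$. The count follows by comparing volumes in dimension $n_A$.

For each unordered pair $\{X,X'\}\subset\mathcal N$, choose extreme generalized eigenvectors $v,v'$. Then $\phi(M)=\log(v^*Mv/v'^*Mv')$ satisfies $|\phi(X)-\phi(X')|=h(X,X')$, and $\phi$ is 1-Lipschitz for $h$. Say that $X'$ *beats* $X$ if the median of the $\phi(V_k)$ is at least as close to $\phi(X')$ as to $\phi(X)$.

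Let $\mathcal D(X)$ be the supremum of $h(X,X')$ over all $X'$ that beat $X$, or zero if there is none. Let $\check A$ be the first point, in a fixed enumeration of $\mathcal N$, with $\mathcal D(\check A)\le\inf\mathcal D+1$. Take $X_0\in\mathcal N$ with $h(X_0,A_e)\le1$. Since every pair has a winner,
$$h(\check A,X_0)\le\max(\mathcal D(\check A),\mathcal D(X_0))\le\mathcal D(X_0)+1 .$$

Suppose that $X$ beats $X_0$ and that $r=h(X,X_0)\ge C+4\log\kappa_B$. Then the median is at distance at least $r/2-1$ from $\phi(A_e)$. By (18), at least half of the observations then satisfy $|\log(\gamma_k/\gamma_k')|\ge r/4$. Here $\gamma_k,\gamma_k'$ are Gamma variables of shape $p$, and the pairs are independent across $k$.

By (17), each of these events has probability at most $(Ce^{-r/8})^p$. So $X$ beats $X_0$ with probability at most $e^{-cKpr}$. Sum over shells of unit width, using the count above and $Kp\ge C_0n_A$. This gives
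$$\mathbb P\{\mathcal D(X_0)>r\mid\check B\}\le e^{-c'Kpr}\qquad\text{for } r\ge C+4\log\kappa_B .$$
Hence $\kappa(\check A,A_e)/\kappa_B^4$ is $Kp$-bounded.

*Proof of Proposition 2.* The conditional bounds above have universal constants, and $\kappa_B$ is $Kp$-bounded. So $\kappa(\check A,A_e)$ is $Kp$-bounded in both cases.

Let $A_0$ be a measurably chosen solution of the semidefinite program that minimizes $t$ subject to $X\in\mathcal A$ and $\check A\preceq X\preceq t\check A$. A multiple of $A_e$ is feasible with $t=\kappa(\check A,A_e)$. Hence $\kappa(A_0,A_e)\le\kappa(\check A,A_e)^2$. Define $B_0$ from $\check B$ in the same way. The maximum in Proposition 2 is then $Kp$-bounded, which gives the claim for a large universal $\bar\kappa$. ∎
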